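\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\es}{\mathcal{E}}
\newcommand{\ws}{\mathcal{W}}
\newcommand{\ks}{\mathcal{K}}
\newcommand{\ns}{\mathcal{N}}
\newcommand{\Acl}{\mathcal{A}}
\newcommand{\Bcl}{\mathcal{B}}
\newcommand{\Ccl}{\mathcal{C}}
\newcommand{\sml}{\mathcal{S}_{m,L}}
\newcommand{\qml}{\mathcal{Q}_{m,L}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\rnet}{\rho_{\mathrm{net}}}
\newcommand{\rctr}{\rho_{\mathrm{ctr}}}
\newcommand{\robs}{\rho_{\mathrm{obs}}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\mat}[2]{\left(\begin{array}{#1}#2\end{array}\right)}
\newcommand{\hl}{\\\hline}
\newcommand{\qed}{\hfill$\square$\medskip}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
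\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{The Optimal Rate of Quadratic Optimization\\ over Switched Series Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-varying delays, packet drops and unstable channels between an optimizer and its gradient oracle limit how fast the optimizer can converge, and whether it can converge at all. This work determines the limit exactly for strongly convex quadratic objectives. The network consists of a switched linear uplink and downlink in series with the oracle, and is assumed to satisfy a regulator equation. The optimizer observes the current mode, and rates are worst-case over switching signals and dimensions. The infimal exponential rate over all deterministic controllers is the largest of a state-feedback rate, an observation rate, and finitely many weighted joint spectral radii of exterior powers. The weights count the Krylov steps that the network allows several parallel iterations to complete. Linear path-dependent controllers approach this rate without knowing future modes. When the rate is below one, it is also the optimal local rate for smooth strongly convex functions with Lipschitz Hessian. For networks that only delay and drop packets, the optimal global rate on all smooth strongly convex functions is found as well.
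\end{abstract}

\section{Introduction}

An optimizer that reaches its gradient oracle through a network has two tasks. It must locate the minimizer, and it must keep the state of the network under control. Both tasks draw on the same oracle calls, and delays and packet drops restrict how those calls can be chained together.

Robust control supplies tools for designing such optimizers \cite{lessard,scherer,holicki}. Miller, Scherer, Jakob and Iannelli \cite{source} carried these tools over to \emph{switched} networks, a model that covers time-varying delays, packet drops and unstable channel dynamics. They combine a mode-dependent internal model with an alternating search over controllers and Zames-Falb filters; see \cite{structure} for a related structure theory over time-invariant networks. The outcome is an upper bound on the achievable rate. On their four-mode ring network, convergence is certified for condition numbers below $3.36$. The method cannot tell whether some other algorithm would work for every condition number, and necessary conditions are left open in \cite{source}.

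Exact limits are known without a network. Let the curvature of the objective lie in $[m,L]$. The optimal rate on quadratics is
\begin{equation}\label{eq:theta}
\theta:=\frac{\sqrt L-\sqrt m}{\sqrt L+\sqrt m}
\end{equation}
\cite{ny}, and the optimal rate on smooth strongly convex functions is $1-\sqrt{m/L}$ \cite{tmm,drori}. The quadratic problem is a gain margin problem in the sense of \cite{tannenbaum}, as explained in \cite{ugrinovskii,wu}. Periodic control can enlarge gain margins \cite{kpt}, but it does not improve on $\theta$ \cite{wu}. Rate limits for time-invariant linear algorithms that track a moving minimizer appear in \cite{vanscoy,wps}. Delayed gradients are studied in \cite{arjevani,dream,abdelsamed}, and lower bounds in terms of a dependency graph of oracle calls in \cite{woodworth}. In networked control, data-rate theorems weigh instability against channel capacity \cite{nair}. For switched systems, the relevant measure of instability is a joint spectral radius of exterior powers \cite{berger}. To our knowledge, no optimal optimization rate was known for networks that are both switched and unstable.

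This work proves a theorem of data-rate type in which the scarce resource is the gradient oracle. Along a switching sequence $\sigma$, the network expands $j$-dimensional volumes of uncertainty by a factor of up to $\norm{\wedge^j\Acl_\sigma}$. It also lets $j$ parallel Krylov iterations complete a certain total number $\Delta_j(\sigma)$ of steps, and each step is worth a factor $\theta$. We show that this balance is the only obstruction beyond those of state feedback and observation. The main difficulty is that a single causal controller must achieve the balance for all $j$ and all $\sigma$. It does not know which directions will expand next, or which of its transmissions will arrive.

All results concern deterministic controllers that observe the current mode, with guarantees that are uniform in the dimension. The contributions are:
\begin{itemize}
\item A formula for the optimal rate on quadratics over every switched series network that satisfies the regulator equation (Theorem~\ref{thm:main}). The lower bound covers nonlinear controllers with unlimited memory, and linear controllers approach it. A value below one is also the optimal local rate for objectives with Lipschitz Hessian.
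\item Linear matrix inequalities (LMIs) that compute the curvature-dependent terms of the formula with an a priori error bound (Theorem~\ref{thm:lmi}).
\item Closed-form answers for specific networks. The ring network of \cite{source} admits an exponentially convergent algorithm on quadratics exactly when $L/m<(61/11)^2\approx30.75$. For networks that only delay and drop packets, we also find the optimal global rate on all smooth strongly convex functions (Theorem~\ref{thm:packet}).
\end{itemize}
For general series networks and general smooth strongly convex functions, the formula is a lower bound on the global rate. We do not determine that global rate.

\section{Preliminaries}

We collect notation and standard facts.

\subsection{Notation}

An element of $(\R^c)^a$ is a vector with $a$ \emph{components}, each in $\R^c$. A real matrix $A$ with $a$ columns acts on it as $A\otimes I_c$. A Hessian $H\in\R^{c\times c}$ acts on each component, and so commutes with all such matrices. Norms are Euclidean or spectral. The $j$-th exterior power of $A$ is $\wedge^jA$. It is multiplicative in $A$, and its norm is the product of the $j$ largest singular values of $A$.

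The smallest $T$-invariant subspace containing $v_1,\dots,v_j$ is $\ks(T;v_1,\dots,v_j)$. If $T$ is nilpotent, an invariant subspace can be generated by $j$ vectors exactly when it meets $\ker T$ in dimension at most $j$. It is then a direct sum of at most $j$ Jordan chains. The largest dimension of such a subspace is the sum of the $j$ largest Jordan block sizes of $T$.

We use one fact about majorization \cite{moa}. If $x_1\ge\dots\ge x_n\ge0$, $y_i\ge0$ and $\eta>0$, then
\begin{equation}\label{eq:major}
\prod_{i\le j}x_i\le\prod_{i\le j}y_i\quad\forall j\le n\qquad\Longrightarrow\qquad\sum_i x_i^\eta\le\sum_i y_i^\eta .
\end{equation}

\subsection{Switched Systems}

The modes are the vertices of a finite directed graph $\gs$ with edge set $\es$, in which every vertex has an outgoing edge. A switching signal $s$ is an infinite path in $\gs$. A \emph{word} $\sigma=(s_0,\dots,s_{N-1})$ is a path with $N$ vertices, and $\ws_N$ is the set of these words. For mode-dependent matrices we write $A_\sigma=A_{s_{N-1}}\cdots A_{s_0}$. When the signal is fixed, $A_{0:k}=A_{s_{k-1}}\cdots A_{s_0}$. A matrix acting between signals stacked over time is \emph{causal} if it is block lower triangular.

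\subsection{Chebyshev Polynomials}

Fix $0<m<L$. Let $\pi_d$ be the Chebyshev polynomial of degree $d$ for $[m,L]$, normalized by $\pi_d(0)=1$. Then
\begin{equation}\label{eq:cheb_up}
\max_{[m,L]}|\pi_d|=\frac{2}{\theta^d+\theta^{-d}}\le2\theta^d .
\end{equation}
For $d\ge1$ the maximum is attained with alternating signs on a set $\Lambda_d$ of $d+1$ points. The Lagrange basis polynomials of $\Lambda_d$ also alternate in sign at $0$. Interpolating $\pi_d$ shows that their absolute values at $0$ sum to $(\theta^d+\theta^{-d})/2$. Hence
\begin{equation}\label{eq:cheb_low}
\max_{\Lambda_d}|p|\ge\theta^d|p(0)|\qquad\text{for every real polynomial $p$ of degree at most $d$.}
\end{equation}

\section{Switched Optimization Algorithms}

The class $\sml$ consists of the $m$-strongly convex functions $f:\R^c\to\R$ with $L$-Lipschitz gradient, in all dimensions $c$. The minimizer of $f$ is $z^*$. The subclass $\qml$ consists of the quadratics, for which $\nabla f(z)=H(z-z^*)$ with $mI\preceq H\preceq LI$. For a fixed $M>0$, the subclass $\sml^M$ consists of the functions with $M$-Lipschitz Hessian.

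\subsection{Algorithms over Networks}

A \emph{switched series network} has an uplink from the controller to the oracle and a downlink in the other direction:
\begin{equation}\label{eq:network}
\mat{c}{x^\up_{k+1}\hl z_k}=\mat{c|c}{A^\up_{s_k}&B^\up_{s_k}\hl C^\up_{s_k}&0}\mat{c}{x^\up_k\hl u_k},\qquad
\mat{c}{x^\dn_{k+1}\hl y_k}=\mat{c|c}{A^\dn_{s_k}&B^\dn_{s_k}\hl C^\dn_{s_k}&D^\dn_{s_k}}\mat{c}{x^\dn_k\hl w_k},
\end{equation}
with $w_k=\nabla f(z_k)$. The signals $z$ and $w$ have one component, $u$ has $n_u$ components, and $y$ may have any number. The uplink is strictly proper, which excludes algebraic loops. A static feedthrough from $u$ to $y$ is omitted because the controller can subtract it. Either link may be unstable, uncontrollable or unobservable.

The plants in \cite{source} may also contain internal paths from $w$ to $z$ and dynamic paths from $u$ to $y$. Such paths are excluded here, and they do not occur in the examples of \cite{source}. We keep the regulator equation of that paper.

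\begin{assum}\label{assum:reg}
There exist $\{\Pi_r,\Gamma_r\}$ with $A^\up_r\Pi_r+B^\up_r\Gamma_r=\Pi_{r'}$ and $C^\up_r\Pi_r=1$ for all $(r,r')\in\es$. One solution is fixed throughout.
\end{assum}

A \emph{controller} specifies, for each dimension $c$, arbitrary deterministic maps
\[
(s_0,\dots,s_k,\ y_0,\dots,y_k)\mapsto(u_k,\omega_{k+1}).
\]
Here $\omega_k$ is its estimate of $z^*$, with $\omega_0=0$. The controller knows the network matrices and $(m,L)$. It knows neither $f$ nor the initial network state. The error is
\[
E_k:=\big(x^\up_k-\Pi_{s_k}z^*,\ x^\dn_k,\ z^*-\omega_k\big).
\]
It controls the iterates, since $z_k-z^*=C^\up_{s_k}(x^\up_k-\Pi_{s_k}z^*)$.

A controller \emph{has rate $\rho>0$} on a class $\mathcal F$ if there is a $\gamma$ such that
\begin{equation}\label{eq:rate}
\norm{E_k}\le\gamma\rho^k\norm{E_0}
\end{equation}
for all $k$, all dimensions, all $f\in\mathcal F$, all initial states and all switching signals. It has \emph{local rate $\rho$} if this holds whenever $\norm{E_0}$ is below some fixed positive radius. The infimum of the rates of all controllers on $\mathcal F$ is $\rho^*(\mathcal F)$. An exponentially convergent algorithm exists exactly when $\rho^*(\mathcal F)<1$.

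\begin{prob}
Given a switched series network and $(m,L)$, determine $\rho^*(\qml)$ and find controllers that approach it.
\end{prob}

\subsection{The Round-Trip System}

Join the two links and append one state for the minimizer:
\[
\mat{c|c}{A_r&B_r\hl C_r&0}:=\mat{cc|c}{A^\up_r&0&B^\up_r\\ B^\dn_rC^\up_r&A^\dn_r&0\hl D^\dn_rC^\up_r&C^\dn_r&0},\qquad
\mat{c|c}{\Acl_r&\Bcl_r\hl\Ccl_r&0}:=\mat{cc|c}{A_r&-B_r\Gamma_r&B_r\\0&1&0\hl C_r&0&0}.
\]
Let $n$ be the size of $\Acl_r$. For $f\in\qml$ and a constant $\omega\in\R^c$, put
\[
\chi_k:=(x^\up_k-\Pi_{s_k}z^*,\ H^{-1}x^\dn_k),\qquad \xi_k:=(\chi_k,\ z^*-\omega).
\]
Assumption~\ref{assum:reg} turns \eqref{eq:network} into
\begin{equation}\label{eq:ext}
\xi_{k+1}=\Acl_{s_k}\xi_k+\Bcl_{s_k}(u_k-\Gamma_{s_k}\omega),\qquad y_k=H\Ccl_{s_k}\xi_k .
\end{equation}
The norms of $E_k$ and $(\chi_k,z^*-\omega_k)$ agree up to factors that depend only on $m$ and $L$.

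Over a word $\sigma\in\ws_N$ and with $\omega=0$, the stacked signals obey $y=H(O_\sigma\xi_0+G_\sigma u)$. The block rows of $O_\sigma$ are $O_k=\Ccl_{s_k}\Acl_{0:k}$. The block $(k,i)$ of $G_\sigma$ is $C_{s_k}A_{s_{k-1}}\cdots A_{s_{i+1}}B_{s_i}$ if $i<k$, and zero otherwise. Thus $G_\sigma Q$ is nilpotent for every causal $Q$. We define the \emph{Krylov numbers} of $\sigma$ by
\begin{equation}\label{eq:delta}
\Delta_j(\sigma):=\max_{Q\text{ causal},\ g_1,\dots,g_j\in\R^{Nn_u}}\ \dim\ks\big(G_\sigma Q;\ G_\sigma g_1,\dots,G_\sigma g_j\big).
\end{equation}
Put $\Delta_0=0$ and $d_j:=\Delta_j-\Delta_{j-1}$, so that $0\le d_j(\sigma)<N$. The maximum in \eqref{eq:delta} is the generic rank of a matrix that is polynomial in $(Q,g_1,\dots,g_j)$. It is therefore attained outside a proper algebraic subset. For a packet network, $\Delta_j$ is the largest number of oracle calls that fit into $j$ causal chains (Lemma~\ref{lem:gk}).

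\begin{lem}\label{lem:add}
If the concatenation $\sigma\tau$ is a word, then
\[
\Delta_j(\sigma)+\Delta_j(\tau)\le\Delta_j(\sigma\tau)\le\Delta_j(\sigma)+\Delta_j(\tau)+j .
\]
\end{lem}
\textit{Proof:} Partition
\[
G_{\sigma\tau}=\begin{pmatrix}G_\sigma&0\\X&G_\tau\end{pmatrix},\qquad Q=\begin{pmatrix}Q_\sigma&0\\Z&Q_\tau\end{pmatrix},
\]
and put $T=G_{\sigma\tau}Q$, $T_\sigma=G_\sigma Q_\sigma$ and $T_\tau=G_\tau Q_\tau$.

Let $\ks$ be a Krylov space as in \eqref{eq:delta} for $\sigma\tau$. Its projection onto the first block has dimension at most $\Delta_j(\sigma)$. The kernel $\ks'\subseteq\ks$ of this projection is invariant, so it also has $j$ generators. On $\ks'$ the map $T$ acts as $T_\tau$, and $T_\tau\ks'$ is generated by $j$ vectors of $\ran G_\tau$. Hence $\dim\ks'\le j+\Delta_j(\tau)$, which gives the second inequality.

For the first, take optimal $Q_\sigma,Q_\tau$. Split each optimal Krylov space into $j$ Jordan chains, some possibly empty, with first vectors $G_\sigma g_i^\sigma$ and $G_\tau g_i^\tau$. Choose $Z_0$ so that $G_\tau Z_0$ maps the last vector of each nonempty $i$-th $\sigma$-chain to $G_\tau g^\tau_i$, and the other vectors of the $\sigma$-chains to zero. Put $Z=Z_0/\delta$. Let $g_i=(g_i^\sigma,0)$ if the $i$-th $\sigma$-chain is nonempty, and $g_i=(0,g_i^\tau/\delta)$ otherwise. Scale the second block of coordinates by $\delta$ and let $\delta\to0$. Then $T$ tends to
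\[
\begin{pmatrix}T_\sigma&0\\G_\tau Z_0&T_\tau\end{pmatrix},
\]
which joins the chains in pairs, and the generators tend to the first vectors of the joined chains. The limiting Krylov space has dimension $\Delta_j(\sigma)+\Delta_j(\tau)$. Rank is lower semicontinuous, so the claim follows. \qed

\subsection{The Optimal Rate}

Three kinds of quantities enter the answer. For gains $U_k=U_k(s_0,\dots,s_k)$, define
\begin{equation}\label{eq:X}
X_0=I_{n-1},\qquad X_{k+1}=A_{s_k}X_k+B_{s_k}U_k .
\end{equation}
Then put
\[
\phi_N:=\inf_U\max_{\sigma\in\ws_N}\norm{X_N},\qquad
o_N:=\max_{\sigma\in\ws_N}\norm{\Acl_\sigma|_{\ker O_\sigma}},\qquad
a_{j,N}:=\max_{\sigma\in\ws_N}\theta^{\Delta_j(\sigma)}\norm{\wedge^j\Acl_\sigma}.
\]
Each sequence is submultiplicative in $N$. For $\phi_N$, apply one set of gains after the other. For $o_N$, use $\Acl_\sigma\ker O_{\sigma\tau}\subseteq\ker O_\tau$. For $a_{j,N}$, use Lemma~\ref{lem:add}. The following limits therefore exist:
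\[
\rctr:=\lim_{N\to\infty}\phi_N^{1/N},\qquad\robs:=\lim_{N\to\infty}o_N^{1/N},\qquad\rho_j:=\lim_{N\to\infty}a_{j,N}^{1/(jN)} .
\]
The number $\rctr$ is the best rate of linear path-dependent state feedback, a problem studied in \cite{lee,lima}. The number $\robs$ is the growth rate of unobservable motions. Neither depends on $m$ or $L$.

\begin{thm}\label{thm:main}
Let a switched series network satisfy Assumption~\ref{assum:reg}. Then
\begin{equation}\label{eq:main}
\rho^*(\qml)=\rnet:=\max\{\rctr,\ \robs,\ \rho_1,\dots,\rho_n\}.
\end{equation}
More precisely:
\begin{enumerate}
\item[(i)] No controller has a rate or a local rate below $\rnet$ on $\qml$, and hence none has on $\sml^M$ or $\sml$. The bounds by $\robs$ and $\rho_1,\dots,\rho_n$ hold even if the whole switching signal is known in advance.
\item[(ii)] For every $\rho>\rnet$, some finite-dimensional linear controller has rate $\rho$ on $\qml$. Its matrices are Kronecker products with $I_c$ whose other factor is independent of $c$. They depend only on time modulo a fixed period and on the modes seen in the current period.
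\item[(iii)] If $\rnet<\rho<1$, this controller can be chosen to have local rate $\rho$ on $\sml^M$.
\end{enumerate}
\end{thm}

Section~\ref{sec:analysis} proves (i), and Section~\ref{sec:synthesis} proves (ii) and (iii). As a check, take the direct connection $z_{k+1}=u_k$, $y_k=w_k$. It has $\Delta_1=N-1$ and $\rctr=\robs=\rho_2=0$, so \eqref{eq:main} returns the classical rate $\rho_1=\theta$.

\section{Optimization Algorithm Analysis}\label{sec:analysis}

We first reduce an arbitrary controller to linear operations on one instance. We then bound the degrees of the minors of the resulting error map.

\subsection{Reduction to Linear Operations}

The next lemma is the resisting oracle of \cite{ny}, adapted to a network.

\begin{lem}\label{lem:span}
Fix a controller, a switching signal, a horizon $N$, a function $f_0\in\sml$ on $\R^\nu$, and an initial network state with components in $\R^\nu$. There is a trajectory of \eqref{eq:network} for these data, together with an estimate $\omega_N$, such that:
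\begin{enumerate}
\item[(a)] for $k<N$, each component of $u_k$ is in the span of the components of $y_0,\dots,y_k$, and $\omega_N$ is in the span of the components of $y_0,\dots,y_{N-1}$;
\item[(b)] on some instance in dimension $c=\nu+Nn_u+1$, the controller has the same $\norm{E_0}$ as this trajectory and at least the same $\norm{E_N}$. The objective of that instance is in $\sml$, and is quadratic if $f_0$ is.
\end{enumerate}
\end{lem}
\textit{Proof:} Simulate the network on $\R^\nu\oplus\R^{c-\nu}$ with objective $f(z,z')=f_0(z)+\frac m2\norm{z'}^2$, padding the initial state with zeros. We build an isometry $V$ into $\R^c$ on a growing subspace $S\oplus J$. Here $S\subseteq\R^\nu$ is spanned by the first parts of the components of all outputs so far, and $J\subseteq\R^{c-\nu}$ starts as $\{0\}$.

At time $k$, the second parts of $y_k$ lie in $J$. Indeed, the second parts evolve linearly from zero, with scalar coefficients and inputs in $J$. Enlarge $S$ by the first parts of $y_k$, extend $V$ isometrically, and give $Vy_k$ to the controller. If a component of its reply is outside the range of $V$, add one direction to $J$ and map it to the normalized part of that component orthogonal to the range. Let $u_k$ be the preimage of the reply. Treat $\omega_N$ in the same way. At most $Nn_u+1$ directions are added to $J$.

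Finally extend $V$ to an orthogonal matrix. The image of the simulation under $V$ is the actual run of the controller on $f\circ V^\top$. The first parts of the simulation form the required trajectory. \qed

\subsection{Lower Bounds on the Rate}

\textit{Proof of Theorem~\ref{thm:main}(i):} Suppose a controller has local rate $\rho$ on $\qml$. We use \eqref{eq:ext} with $\omega=0$. Every initial condition below is multiplied by a scalar small enough for \eqref{eq:rate} to apply. This scalar cancels, and we omit it. The constant $\gamma'$ does not depend on $N$.

\emph{State feedback.} Take $H=mI$ and $z^*=0$, and let the $n-1$ components of $\chi_0$ be the standard basis of $\R^{n-1}$. On this instance, $u_k$ is a function of $s_0,\dots,s_k$. Its components form the rows of a matrix $U_k$, and those of $\chi_k$ form the rows of $X_k$ in \eqref{eq:X}. Hence $\phi_N\le\gamma'\rho^N$, and $\rctr\le\rho$.

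\emph{Observation.} Take $c=1$, $H=m$, and $\xi_0=\pm v$ for a unit vector $v\in\ker O_\sigma$. Along $\sigma$ the two instances produce the same outputs, inputs and estimates. Their vectors $(\chi_N,z^*-\omega_N)$ differ by $2\Acl_\sigma v$. Hence $o_N\le\gamma'\rho^N$, and $\robs\le\rho$.

\emph{Volumes.} Fix $j$ and a word $\sigma$ attaining $a_{j,N}$. Put $d=\Delta_j(\sigma)+j\le jN$. Let $\R^\nu$ be the space of functions $\Lambda_d\to\R^{1\times n}$, and let $H$ be multiplication by $\lambda\in\Lambda_d$. A vector with $a$ components is then a function $\Lambda_d\to\R^{a\times n}$. Choose $\xi_0(\lambda)=I_n$, so that $\norm{\xi_0}^2=n(d+1)$. This fixes $z^*$ and the initial network state.

The trajectory of Lemma~\ref{lem:span} satisfies $u=Qy$ for some real causal $Q$. With $T=G_\sigma Q$ we get $y(\lambda)=\lambda(I-\lambda T)^{-1}O_\sigma$. Both the forced part of $\chi_N$ and $\omega_N$ are linear combinations of components of $y$. So for some real matrix $F$,
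\[
(\chi_N,z^*-\omega_N)(\lambda)=\Phi(\lambda):=\Acl_\sigma+\lambda F(I-\lambda T)^{-1}O_\sigma .
\]
Let $Y_1,Y_2\in\R^{n\times j}$ contain the leading left and right singular vectors of $\Acl_\sigma$. The polynomial $p(\lambda)=\det(Y_1^\top\Phi(\lambda)Y_2)$ satisfies
\[
|p(0)|=\norm{\wedge^j\Acl_\sigma},\qquad |p(\lambda)|\le\norm{\Phi(\lambda)}^j .
\]

We claim that $\deg p\le d$. Let $\ks$ be the $T$-invariant subspace generated by the $j$ columns of $O_\sigma Y_2$. The space $T\ks$ is generated by $j$ vectors of $\ran G_\sigma$, so $\dim\ks\le j+\Delta_j(\sigma)=d$. Write $T_\ks$, $F_\ks$ and $Y_\ks$ for $T|_\ks$, $F|_\ks$ and $O_\sigma Y_2$ in a basis of $\ks$. Since $\det(I-\lambda T_\ks)=1$, a Schur complement gives
\[
p(\lambda)=\det\begin{pmatrix}I-\lambda T_\ks&\lambda Y_\ks\\-Y_1^\top F_\ks&Y_1^\top\Acl_\sigma Y_2\end{pmatrix}.
\]
Only the first $\dim\ks$ rows depend on $\lambda$, and they do so affinely. This proves the claim.

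By \eqref{eq:cheb_low}, some $\lambda\in\Lambda_d$ has $\norm{\Phi(\lambda)}^j\ge\theta^ja_{j,N}$. Lemma~\ref{lem:span}(b) now gives
\[
\theta\,a_{j,N}^{1/j}\le\gamma'\rho^N\sqrt{n(jN+1)} .
\]
Taking $N$-th roots yields $\rho_j\le\rho$. The last two arguments use one fixed switching signal, so advance knowledge of that signal does not affect them. \qed

\subsection{Computation by Linear Matrix Inequalities}

The Krylov numbers are generic ranks. They can be found with probability one by evaluating \eqref{eq:delta} at a Gaussian random point. The terms $\rho_j$ then follow by bisection.

\begin{thm}\label{thm:lmi}
Put $F_\sigma=\theta^{\Delta_j(\sigma)}\wedge^j\Acl_\sigma$. Let $\rho_{j,N}$ be the infimum of all $\rho>0$ for which there exist $M_r\succ0$ such that
\begin{equation}\label{eq:lmi}
F_\sigma^\top M_{s_N}F_\sigma\preceq\rho^{2jN}M_{s_0}\qquad\forall\,\sigma=(s_0,\dots,s_{N-1})\in\ws_N,\ (s_{N-1},s_N)\in\es .
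\end{equation}
Then $\rho_j\le\rho_{j,N}\le(\sqrt n/\theta)^{1/N}\rho_j$.
\end{thm}
\textit{Proof:} Let $\hat\rho$ be the exponential growth rate, per factor, of the largest admissible product of matrices $F_\sigma$ with $\sigma\in\ws_N$. Lemma~\ref{lem:add} gives $\rho_j^{jN}\le\hat\rho\le\theta^{-j}\rho_j^{jN}$. Feasibility of \eqref{eq:lmi} implies $\hat\rho\le\rho^{jN}$, which proves the first inequality.

The second uses the standard argument for constrained joint spectral radii \cite{philippe}. For $\beta>\hat\rho$, let $|v|_r$ be the supremum of $\beta^{-t}\norm{F_{\sigma_t}\cdots F_{\sigma_1}v}$ over $t\ge0$ and admissible products starting in mode $r$. These norms satisfy $|F_\sigma v|_{s_N}\le\beta|v|_{s_0}$. By John's theorem, each is within a factor $\binom nj^{1/2}\le n^{j/2}$ of an ellipsoidal norm. Thus \eqref{eq:lmi} is feasible with $\rho^{jN}=n^{j/2}\beta$. \qed

\section{Algorithm Synthesis}\label{sec:synthesis}

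The controller works in \emph{epochs}, each made of $K$ \emph{blocks} of length $N$. Within a block, small probing signals carry $n$ Krylov iterations through the network at once. Between blocks, the iterations are reassigned to the axes of an error ellipsoid.

Fix $\rnet<\bar\rho<\tilde\rho<\rho$. Choose $N$ so large that
\begin{equation}\label{eq:N}
o_N\le\bar\rho^N,\qquad a_{j,N}\le\bar\rho^{jN}\quad(j=1,\dots,n),\qquad4\bar\rho^N<\tilde\rho^N .
\end{equation}
The number $K$ and the gains $U$ will be chosen next, and a probe size $\epsilon\in(0,1)$ last. The objective is quadratic until the final step.

\subsection{Coding over One Block}

The set $\ws_N$ is finite. We may therefore fix one generic tuple $(Q,g_1,\dots,g_n)$ such that $(Q,g_1,\dots,g_j)$ attains \eqref{eq:delta} for all $j\le n$ and all $\sigma\in\ws_N$. This tuple does not depend on the switching signal.

\begin{lem}\label{lem:code}
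For each $\sigma\in\ws_N$ there are row vectors $\varphi_{i,l}$, with $1\le i\le n$ and $1\le l\le d_i(\sigma)$, such that
\begin{equation}\label{eq:decode}
\varphi_{i,l}\,\lambda(I-\lambda G_\sigma Q)^{-1}G_\sigma g_{i'}=\begin{cases}\lambda^l&i'=i,\\0&i'<i.\end{cases}
\end{equation}
\end{lem}
\textit{Proof:} Put $T=G_\sigma Q$ and $\ks_i=\ks(T;G_\sigma g_1,\dots,G_\sigma g_i)$. The quotient $\ks_i/\ks_{i-1}$ has dimension $d_i$ and is generated by $G_\sigma g_i$ under a nilpotent map. Hence the vectors $T^{l-1}G_\sigma g_i$ with $l\le d_i$ form a basis of the quotient, and those with $l>d_i$ lie in $\ks_{i-1}$. Take $\varphi_{i,l}$ to vanish on $\ks_{i-1}$ and to be dual to this basis. Expanding the inverse in powers of $\lambda T$ gives \eqref{eq:decode}. \qed

Stream $i$ is thus disturbed only by streams of larger index, and we will send those at smaller amplitudes. The idea of layered amplitudes comes from superposition coding \cite{cover}, and the use of generic coefficients from linear network coding \cite{ho}.

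\subsection{Regulation and Probing}

Count time from the start of the epoch. The controller then holds estimates $\omega$ of $z^*$ and $\hat\chi$ of $\chi_0$, which are both zero in the first epoch. During the epoch it reports $\omega$ and applies
\begin{equation}\label{eq:input}
u_k=\Gamma_{s_k}\omega+U_k\hat\chi+\mu_k .
\end{equation}
The first term is the internal model of \cite{source}, and $\mu_k$ is a probe. Define
\[
e_0:=(\chi_0-\hat\chi,\ z^*-\omega),\qquad\zeta:=(\hat\chi,e_0),\qquad R_k:=\begin{pmatrix}C_{s_k}X_k&O_k\end{pmatrix}.
\]
If $G$ is the round-trip matrix of the whole epoch, then \eqref{eq:ext} gives
\begin{equation}\label{eq:output}
y_k=HR_k\zeta+H(G\mu)_k .
\end{equation}
The matrix $R_k$ has $2n-1$ columns and is known at time $k$.

Block $t\in\{0,\dots,K-1\}$ starts at time $Nt$ and has the word $\sigma_t$. Call it \emph{regular} if, for every $k$ in the block, the rows of $R_k$ lie in the row span of $R_0,\dots,R_{Nt-1}$. Each irregular block enlarges this span, so there are at most $2n-1$ of them.

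At the start of block $t$ the controller \emph{submits} vectors $\tilde v_1,\dots,\tilde v_n\in\R^c$. As long as the row condition has not failed, it writes $R_k=\sum_{i<Nt}\Theta_{ki}R_i$ and forms $\tilde y_k=y_k-\sum_{i<Nt}\Theta_{ki}y_i$. It generates the probes of the block by the causal rule
\begin{equation}\label{eq:probe}
\mu=Q\tilde y+\sum_{i=1}^n\epsilon^{b_t+i}g_i\tilde v_i,\qquad b_t:=n(K-1-t).
\end{equation}
Once the row condition fails, it sets $\mu_k=0$ for the rest of the block.

Write $O(\epsilon^a)$ for a quantity of norm at most $C\epsilon^a\norm\zeta$, where $C$ is independent of $\epsilon$, $c$, $H$, $\zeta$ and the switching signal. A vector $v$ is \emph{available at stage $t$} if two conditions hold:
\begin{itemize}
\item $v=p(H)\zeta$ for a polynomial matrix $p$ that depends on the modes before time $Nt$, but not on $\epsilon$;
\item the controller can form $\tilde v=v+O(\epsilon)$ as a linear combination of the components of $\hat\chi,y_0,\dots,y_{Nt-1}$, with coefficients that depend only on $\epsilon$ and those modes.
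\end{itemize}
To submit $v$ means to submit $\tilde v$. Availability persists to later stages. It is also preserved by linear combinations whose coefficients depend only on past modes.

\begin{lem}\label{lem:probe}
Suppose the vectors $v_1,\dots,v_n$ submitted in each block are available at its start. Then all probes are $O(\epsilon)$, and $HR_k\zeta$ is available at stage $t$ for $k<Nt$. If block $t$ is regular, then $H^lv_i$ is available at stage $t+1$ for $1\le l\le d_i(\sigma_t)$.
\end{lem}
\textit{Proof:} We show by induction that the probes of block $t$ are $O(\epsilon^{b_t+1})$. By the hypothesis, all earlier probes are $O(\epsilon^{b_t+n+1})$. The terms $HR_k\zeta$ in \eqref{eq:output} cancel exactly in $\tilde y_k$. While \eqref{eq:probe} is in use, the signals of the block therefore satisfy $\tilde y=HG_{\sigma_t}\mu+O(\epsilon^{b_t+n+1})$. Substituting \eqref{eq:probe} gives
\begin{equation}\label{eq:received}
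\tilde y=\sum_{i=1}^n\epsilon^{b_t+i}H(I-HG_{\sigma_t}Q)^{-1}G_{\sigma_t}g_i\tilde v_i+O(\epsilon^{b_t+n+1}).
\end{equation}
In an irregular block this holds up to the time of failure, by causality. The inverse is a polynomial in $H$ that does not depend on $\epsilon$, so the induction closes. Equation \eqref{eq:output} then gives $y_k=HR_k\zeta+O(\epsilon)$.

At the end of a regular block the controller knows $\sigma_t$. By \eqref{eq:decode} and \eqref{eq:received},
\[
\epsilon^{-b_t-i}\varphi_{i,l}\,\tilde y=H^l\tilde v_i+O(\epsilon)=H^lv_i+O(\epsilon),
\]
which proves the last claim. \qed

\subsection{Estimation}

We now specify the submitted vectors. The controller maintains an estimate $\hat e_t$ of $\Acl_{0:Nt}e_0$, starting from $\hat e_0=0$, such that $\hat e_t$ and $H\hat e_t$ are available at stage $t$. Its error is $e_t:=\Acl_{0:Nt}e_0-\hat e_t$. The part of the state space that has not yet been observed is
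\[
\ns_t:=\Acl_{0:Nt}\bigcap_{k<Nt}\ker O_k .
\]
Let $W_t$ be the orthogonal projector onto $\ns_t^\perp$. A regular block does not change the intersection of kernels, because $O_k$ is a column block of $R_k$. For a regular block we thus have
\begin{equation}\label{eq:hidden}
\ns_{t+1}=\Acl_{\sigma_t}\ns_t,\qquad\ns_t\subseteq\ker O_{\sigma_t}.
\end{equation}

\emph{Start-up.} The controller first obtains the $n-1$ components of $H\hat\chi$, one at a time. It submits the corresponding component of $\hat\chi$ as $v_1$, with the other $v_i=0$, until a regular block with $d_1\ge1$ occurs. Call a block \emph{lost} if it is irregular or if it delivers a component of $H\hat\chi$ in this way. Fewer than $3n$ blocks are lost, whatever the value of $K$. In a lost block, put $\hat e_{t+1}=\Acl_{\sigma_t}\hat e_t$.

After start-up, $HO_ke_0=HR_k\zeta-C_{s_k}X_kH\hat\chi$ is available at stage $t$ for all $k<Nt$. If $a\in\ns_t^\perp$, then $a^\top\Acl_{0:Nt}$ is a combination of rows of these $O_k$. It follows that $Ha^\top e_t$ is available at stage $t$.

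\emph{Blocks that are not lost.} The controller keeps a matrix $P_t\succeq0$ with range in $\ns_t^\perp$, which depends only on past modes. It sets $P_t=W_t$ at $t=0$ and after each lost block. Let $a_1,\dots,a_\nu$ be an orthonormal basis of $\ns_t^\perp$ with
\[
P_t=\sum_{i\le\nu}p_i^2a_ia_i^\top,\qquad p_1\ge\dots\ge p_\nu\ge0 .
\]
In every block after start-up, the controller submits $v_i=Ha_i^\top e_t$ for $i\le\nu$, and $v_i=0$ for $i>\nu$. If the block turns out not to be lost, it sets, with $d_i=d_i(\sigma_t)$,
\begin{align}
\hat e_{t+1}&=\Acl_{\sigma_t}\Big(\hat e_t+\sum_{i\le\nu}a_i\big(I-\pi_{d_i}(H)\big)a_i^\top e_t\Big),\label{eq:update}\\
P_{t+1}&=W_{t+1}\Acl_{\sigma_t}\Big(\sum_{i\le\nu}4\theta^{2d_i}p_i^2a_ia_i^\top\Big)\Acl_{\sigma_t}^\top W_{t+1}.\label{eq:P}
\end{align}
Since $\pi_{d_i}(0)=1$, the vector $(I-\pi_{d_i}(H))a_i^\top e_t$ is a combination of $v_i,\dots,H^{d_i-1}v_i$. Lemma~\ref{lem:probe} shows that both $\hat e_{t+1}$ and $H\hat e_{t+1}$ are available. A start-up block that is not lost has $d_1=0$, so $G_{\sigma_t}=0$ and all $d_i=0$. The sum in \eqref{eq:update} then vanishes, and we use \eqref{eq:update}--\eqref{eq:P} in this case too.

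By construction, $e_t=\Phi_t(H)e_0$ for a polynomial matrix $\Phi_t$. The rule above gives the highest priority to the longest axis, much as max-weight scheduling serves the longest queue \cite{tassiulas}. The axes can change order during a block, so the volume bounds in \eqref{eq:N} cannot simply be multiplied. A potential with a small exponent handles this.

\begin{lem}\label{lem:est}
There is a $C_0$, independent of $K$, $U$ and the switching signal, such that
\[
\norm{\Phi_K(\lambda)}\le C_0(4\bar\rho^N)^K\qquad\forall\lambda\in[m,L].
\]
\end{lem}
\textit{Proof:} As $\eta\downarrow0$, the quantity $(2\cosh(\eta N\log\theta)-1)^{1/\eta}$ tends to $1$. Fix $\eta>0$ for which it is at most $2$.

\emph{One block.} Let block $t$ not be lost. Put $p_i=0$ for $\nu<i\le n$, and let $p_1^+\ge\dots\ge p_n^+$ be the square roots of the eigenvalues of $P_{t+1}$. Let $q_1\ge\dots\ge q_n$ be the numbers $\theta^{d_i}p_i$ in decreasing order. Then $q_i\le p_i$. By \eqref{eq:P}, multiplicativity of $\wedge^j$, and \eqref{eq:N},
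\[
\prod_{i\le j}p_i^+\le\norm{\wedge^j\Acl_{\sigma_t}}\prod_{i\le j}2q_i\le\prod_{i\le j}2\bar\rho^N\theta^{-d_i}q_i\qquad\forall j\le n .
\]
With $\beta_i=\theta^{-\eta d_i}\ge1$, implication \eqref{eq:major} gives $\sum_i(p_i^+)^\eta\le(2\bar\rho^N)^\eta\sum_i\beta_iq_i^\eta$. Moreover,
\[
\sum_i\beta_iq_i^\eta=\sum_iq_i^\eta+\sum_i(\beta_i-1)q_i^\eta\le\sum_i(\beta_i^{-1}+\beta_i-1)p_i^\eta\le2^\eta\sum_ip_i^\eta .
\]
The first inequality uses $\sum_iq_i^\eta=\sum_i\beta_i^{-1}p_i^\eta$ and $q_i\le p_i$. The second uses $d_i<N$ and the choice of $\eta$. Therefore
\begin{equation}\label{eq:potential}
\operatorname{tr}P_{t+1}^{\eta/2}\le(4\bar\rho^N)^\eta\operatorname{tr}P_t^{\eta/2}.
\end{equation}

\emph{One run.} Consider a maximal run of blocks that are not lost, starting at $t_0$. Fix $\lambda\in[m,L]$. By \eqref{eq:update}, the transition matrix of the error along the run obeys $\Psi_{t_0}=I$ and
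\[
\Psi_{t+1}=\Acl_{\sigma_t}(I-W_t+S_t)\Psi_t,\qquad S_t:=\sum_{i\le\nu}\pi_{d_i}(\lambda)a_ia_i^\top .
\]
By \eqref{eq:hidden}, $W_{t+1}\Psi_{t+1}=W_{t+1}\Acl_{\sigma_t}S_tW_t\Psi_t$. The matrices $S_t$ and $P_t$ are diagonal in the same basis. So \eqref{eq:cheb_up} and \eqref{eq:P} give $W_t\Psi_t\Psi_t^\top W_t\preceq P_t$ by induction. With \eqref{eq:potential}, this yields
\[
\norm{W_t\Psi_t}\le n^{1/\eta}(4\bar\rho^N)^{t-t_0}.
\]
By \eqref{eq:hidden} and \eqref{eq:N} we also have $\norm{\Acl_{\sigma_t}(I-W_t)}\le\bar\rho^N$. Hence
\[
\norm{\Psi_{t+1}}\le\bar\rho^N\norm{\Psi_t}+2\norm{\Acl_{\sigma_t}}\,n^{1/\eta}(4\bar\rho^N)^{t-t_0}.
\]
A geometric sum gives $\norm{\Psi_t}\le C(4\bar\rho^N)^{t-t_0}$, with $C$ independent of $K$, $U$, $\lambda$ and the signal.

\emph{One epoch.} The matrix $\Phi_K(\lambda)$ is a product of at most $3n$ run matrices and fewer than $3n$ matrices $\Acl_{\sigma_t}$ from lost blocks. The claim follows. \qed

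\subsection{Controller Synthesis}

\textit{Proof of Theorem~\ref{thm:main}(ii) and (iii):} By \eqref{eq:N} and $\rctr<\tilde\rho$, we can choose $K$ and $U$ such that
\[
C_0(4\bar\rho^N)^K\le\tilde\rho^{NK},\qquad\norm{X_{NK}}\le\tilde\rho^{NK}\quad\text{on every word of length }NK .
\]
At the end of the epoch the controller has formed $\tilde e=\hat e_K+O(\epsilon)$. It starts the next epoch with the estimates $\hat\chi^+$ and $\omega^+$ given by
\[
(\hat\chi^+,\ \omega^+-\omega):=(X_{NK}\hat\chi,\ 0)+\tilde e ,
\]
and discards everything else. Its state consists of $\omega$, $\hat\chi$ and the outputs of the current epoch. All its operations are linear, so it has the structure stated in (ii).

By \eqref{eq:ext}, \eqref{eq:input} and Lemma~\ref{lem:probe}, $\xi_{NK}=(X_{NK}\hat\chi,0)+\Acl_{0:NK}e_0+O(\epsilon)$. The next epoch therefore starts with the error $e_0^+=\Phi_K(H)e_0+O(\epsilon)$. Also $\hat e_K=(\Acl_{0:NK}-\Phi_K(H))e_0$. Diagonalizing $H$ and using Lemma~\ref{lem:est}, we obtain
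\begin{align*}
\norm{e_0^+}&\le\tilde\rho^{NK}\norm{e_0}+C_2\epsilon\norm\zeta,\\
\norm{\hat\chi^+}&\le\tilde\rho^{NK}\norm{\hat\chi}+C_1\norm{e_0}+C_2\epsilon\norm\zeta ,
\end{align*}
with $C_1,C_2$ independent of $\epsilon$, $c$, $H$ and the signal.

Put $|\zeta|:=\norm{e_0}+\delta\norm{\hat\chi}$, where $\delta>0$ satisfies $\tilde\rho^{NK}+\delta C_1<\rho^{NK}$. For small enough $\epsilon$ there is a $\beta<\rho^{NK}$ with
\begin{equation}\label{eq:contract}
|\zeta^+|\le\beta|\zeta| .
\end{equation}
Fix this $\epsilon$. Within an epoch, $\norm{E_k}$ is bounded by a constant times $|\zeta|$. In the first epoch, $|\zeta|$ is bounded by a constant times $\norm{E_0}$. This proves (ii).

Now let $f\in\sml^M$, and define $\chi$ using $H=\nabla^2f(z^*)$. Then $w_k=H(z_k-z^*)+r_k$ with $\norm{r_k}\le\frac M2\norm{z_k-z^*}^2$. Over one epoch the error signals are linear in $(\zeta,r)$, with gains bounded independently of $c$, $H$ and the signal. Each $z_k$ depends only on earlier remainders. By induction on $k$, we get $\norm{r_k}\le C|\zeta|^2$ whenever $|\zeta|\le1$. Thus \eqref{eq:contract} becomes $|\zeta^+|\le\beta|\zeta|+C_3|\zeta|^2$. On a small ball this is at most $\rho^{NK}|\zeta|$, and the ball is invariant because $\rho<1$. This proves (iii). \qed

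\begin{remark}
The construction optimizes the exponent only. We give no useful bound on the period, on $\gamma$, or on the radius in (iii). The decoder divides by powers of $\epsilon$ and would strongly amplify noise.
\end{remark}

\section{Examples}

We evaluate the optimal rates for the network types considered in \cite{source}.

\subsection{Ring Network with an Unstable Channel}

The ring network of \cite{source} has the cycle $1\to2\to3\to4\to1$ and a loop at each mode. Both links have one state, with $B^\up_r=C^\up_r=\Pi_r=1$ and
\[
\begin{array}{c|ccccc}
r&A^\up_r&A^\dn_r&B^\dn_r&C^\dn_r&D^\dn_r\hl
1&0.2&0&1&-1&0\\
2&0.9&0.2&0.25&-0.4&-0.5\\
3&-0.5&-0.3&0.5&-0.3&0.5\\
4&-0.2&1.2&1&1&0
\end{array}
\]

\begin{cor}
On the ring network, $\rho^*(\qml)<1$ if and only if $L/m<(61/11)^2$.
\end{cor}
\textit{Proof:} Write $\chi=(\chi^\up,\chi^\dn)$. State feedback can impose $\chi^\up_{k+1}=0$ when $s_k\in\{1,2\}$, and $\chi^\up_{k+1}=-0.6\chi^\dn_{k+1}$ when $s_k\in\{3,4\}$. On each of the eight edges this gives $\norm{\chi^\dn_{k+2}}\le0.6\norm{\chi^\dn_{k+1}}$. Hence $\rctr\le0.6$.

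Consider a free motion of \eqref{eq:ext} with zero output. An edge $(s_k,s_{k+1})$ within $\{1,4\}$ forces $\chi^\up_k=0$, and an edge within $\{2,3\}$ forces $\chi^\up_{k+1}=0$. The other two edges never occur consecutively, so $\chi^\up$ vanishes at two different times in a long word. Since $\chi^\up_k=A^\up_{0:k}x^\up_0-z^*$ and $0<|A^\up_r|<1$, we get $x_0^\up=z^*=0$. Then $\chi^\dn=0$ as well, and $\robs=0$.

The entry $(k+1,k)$ of $G_\sigma$ is $D^\dn_{s_{k+1}}$. If it vanishes, then $(s_{k+1},s_{k+2})$ is $(1,1)$, $(1,2)$, $(4,4)$ or $(4,1)$, and the entry $(k+2,k)$ is $-1$, $-0.5$, $1$ or $-1$. Put $k_0=0$, and let $k_{l+1}\le k_l+2$ be the first nonzero row of column $k_l$. Let $Q$ be diagonal with ones at the positions $k_l$ and zeros elsewhere, and let $g_1$ be the first unit vector. The first nonzero entry of $(G_\sigma Q)^lG_\sigma g_1$ is in row $k_{l+1}$. Thus $\Delta_j\ge\Delta_1\ge N/2-1$.

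In the coordinates $(z^*,x^\up,\chi^\dn)$, all $\Acl_r$ are lower triangular with diagonal $(1,A^\up_r,A^\dn_r)$. Their exterior powers are triangular with diagonal entries of modulus at most $1.2$, so their products grow at rate at most $1.2$. Hence $\rho_j^j\le1.2\sqrt\theta$ for all $j$. If the mode stays at $4$, the first subdiagonal of $G_\sigma$ vanishes and $\Delta_1\le N/2$. So $\rho_1=1.2\sqrt\theta$. By Theorem~\ref{thm:main}, $\rho^*(\qml)<1$ exactly when $\theta<25/36$. \qed

The largest condition number that can be handled globally on $\sml$ thus lies between the value $3.36$ certified in \cite{source} and $30.76$.

\subsection{Time-Varying Delays and Packet Drops}

A \emph{packet network} has $z_k=u_{k-1-h^\up(s_k)}$ and $y_k=w_{k-h^\dn(s_k)}$, with delays $h^\up,h^\dn\in\{0,\dots,h\}$. The extra step in the uplink accounts for computation. The states are buffers of past values of $u$ and $w$. Assumption~\ref{assum:reg} holds with $\Pi_r$ a vector of ones and $\Gamma_r=1$.

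Within a word $\sigma\in\ws_N$, call packet $i\ge0$ \emph{answered} if the delays make some $y_k$ with $k<N$ equal to $\nabla f(u_i)$. Let $\operatorname{ans}(i)>i$ be the first such $k$. Order the answered packets by $i\prec i'$ if $\operatorname{ans}(i)\le i'$.

\begin{lem}\label{lem:gk}
For a packet network, $\Delta_j(\sigma)$ is the largest size of a union of $j$ chains of $\prec$.
\end{lem}
\textit{Proof:} The nonzero columns of $G_\sigma$ belong to the answered packets and have disjoint supports. They form a basis of $\ran G_\sigma$. In this basis, the entry $(i',i)$ of the restriction of $G_\sigma Q$ is $(QG_\sigma)_{i'i}$. This entry vanishes unless $i\prec i'$, and the remaining entries can be assigned freely. A theorem of Gansner and Saks \cite[Theorem~6.1]{britz} states that, for a generic matrix supported on a finite strict partial order, the sum of the $j$ largest Jordan block sizes is the largest size of a union of $j$ chains. \qed

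These chain counts are the Greene--Kleitman invariants of the order. By Lemma~\ref{lem:add}, the densities
\[
\alpha_j:=\lim_{N\to\infty}\frac1N\min_{\sigma\in\ws_N}\Delta_j(\sigma)
\]
exist. They determine the optimal rate when an unstable filter precedes the packet network.

\begin{cor}\label{cor:filter}
Let $u$ pass through a filter $\tilde u_k=u_k+\sum_{i=1}^\nu c_i\tilde u_{k-i}$ with real poles $p_1>\dots>p_\nu>1$, and let $\tilde u$ enter a packet network. With $p_{\nu+1}:=1$,
\[
\rho^*(\qml)=\max_{1\le j\le\nu+1}\big(p_1\cdots p_j\,\theta^{\alpha_j}\big)^{1/j}.
\]
\end{cor}
\textit{Proof:} The uplink state is a buffer of values of $\tilde u$. Assumption~\ref{assum:reg} holds with $\Pi_r$ a vector of ones and $\Gamma_r=\prod_{i\le\nu}(1-p_i)$. The state feedback that imposes $\tilde u=0$ empties all buffers, so $\rctr=0$.

In a free motion, $\tilde u_k-z^*$ is a combination of $p_1^k,\dots,p_{\nu+1}^k$. A nonzero combination has at most $\nu$ real zeros. A long word answers more than $\nu$ packets, so zero output forces this combination to vanish. Then $z^*=0$ and the buffers empty, so $\robs=0$.

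For large $N$, the final state of a free motion is determined by the $\nu+1$ modal coordinates. Thus $\Acl_\sigma=F_\sigma\operatorname{diag}(p_i^N)S$, where $S$ is the fixed map to these coordinates, $SF_\sigma=I$, and $F_\sigma$ is uniformly bounded. Hence $\norm{\wedge^j\Acl_\sigma}$ is within constant factors of $(p_1\cdots p_j)^N$ for $j\le\nu+1$, and is zero for larger $j$. Finally, the filter multiplies $G_\sigma$ on the right by an invertible causal matrix, which leaves \eqref{eq:delta} unchanged. Now apply Theorem~\ref{thm:main}. \qed

For instance, suppose each packet is either dropped or answered after exactly $d\ge1$ steps, with at most $b$ consecutive drops. Then
\[
\alpha_j=\min\Big\{\frac j{d+b},\ \frac1{b+1}\Big\}.
\]
For the upper bound, alternate $b$ drops with $d$ deliveries or with one delivery; each group of deliveries is an antichain. For the lower bound, let $i_l$ be the first delivered packet not before $\max\{i_{l-1}+1,\,i_{l-j}+d\}$, ignoring terms with nonpositive index. It comes at most $b$ steps after that time, and the packets $i_l$ form $j$ chains. For $\nu\ge1$, Corollary~\ref{cor:filter} shows that exponential convergence on quadratics is possible exactly when
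\[
\frac Lm<\Big(\frac{\Omega+1}{\Omega-1}\Big)^2,\qquad\Omega:=\max\big\{p_1^{\,d+b},\ (p_1\cdots p_\nu)^{b+1}\big\}.
\]

\subsection{Packet Networks and General Objectives}

For packet networks the global rate on $\sml$ can be found too. The argument combines Lemma~\ref{lem:gk} with the known optimal rate in the absence of a network.

\begin{thm}\label{thm:packet}
For every packet network, $\rho^*(\sml)=(1-\sqrt{m/L})^{\alpha_1}$.
\end{thm}
\textit{Proof:} Put $\tau=1-\sqrt{m/L}$. When triple momentum is started at zero, its $l$-th query point is within $C\tau^l\norm{z^*}$ of $z^*$, where $C$ depends only on $L/m$ \cite{tmm}. Let the controller send and report the current query point until a packet carrying it is answered, and then take one step of the method. If $i_1\prec i_2\prec\cdots$ is a chain, induction shows that step $l$ is taken by time $\operatorname{ans}(i_l)$. So at least $\Delta_1(\sigma)$ steps are taken during an initial word $\sigma$. After time $2h+1$, the buffers hold only query points sent in the last $2h+1$ steps and gradients at such points. Every rate above $\tau^{\alpha_1}$ is therefore achieved.

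For the converse we use a version of the hard function of Drori and Taylor \cite{drori}, and verify what we need. Put $a=\sqrt{mL}$ and $b=a-m$. For $t\in[0,1]^{\nu+1}$ with $t_1=1$, let $v_i(t)=\tau^i(at_i-bt_{i+1})$ for $i\le\nu$. On $\R^\nu$ define
\[
f_0(z)=\frac m2\norm z^2+\max_t\Big\{-v(t)^\top z-\frac1{2(L-m)}\sum_{i=1}^\nu\big(v_i(t)^2+2ab\tau^{2i}t_{i+1}\big)\Big\}.
\]
The maximum is the conjugate, at $-z$, of a $1/(L-m)$-strongly convex function of $v$. Hence $f_0\in\sml$, and $\nabla f_0(z)=mz-v(t)$ for the maximizer $t$.

Take $z_i=\tau^i$ and $t=(1,\dots,1)$. The partial derivatives in $t_2,\dots,t_\nu$ vanish because $b(L-a)=aL\tau^2$, and the one in $t_{\nu+1}$ is positive. By concavity this $t$ is the maximizer. It has $v=mz$, so $z_i^*=\tau^i$.

Say that $z$ has \emph{level} at most $l$ if $z_i=0$ for $i>l$. The $i$-th summand above equals
\[
\tau^{2i}\big(a^2t_i^2+b^2t_{i+1}^2+2ab\,t_{i+1}(1-t_i)\big).
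\]
For $z$ of level at most $l$, the maximizer therefore has $t_i=0$ for $i>l+1$. So $\nabla f_0(z)$ has level at most $l+1$.

Let $\sigma\in\ws_N$ minimize $\Delta_1$, and put $\nu=\Delta_1(\sigma)+2$. Apply Lemma~\ref{lem:span} with zero initial buffers. Outputs caused by the initial buffers have level at most $1$. By induction, the answer to packet $i$ has level at most one more than the length of the longest chain ending in $i$. Hence $\omega_N$ has level at most $\nu-1$, and $\norm{E_N}\ge\tau^{\Delta_1(\sigma)+2}$. Since $\norm{E_0}$ is bounded independently of $N$, no rate below $\tau^{\alpha_1}$ is possible. \qed

The second experiment of \cite{source} compares unrestricted delays with packet drops, both bounded by $H_{\max}$ and placed before the oracle. In both models a repeated query is answered within $H_{\max}+1$ steps. Both allow the periodic delay sequence $0,1,\dots,H_{\max}$, which answers one packet per period. Thus $\alpha_1=1/(H_{\max}+1)$ in both cases. The rates certified in \cite{source} differ between the two models, but the optimal rates coincide and equal $(1-\sqrt{m/L})^{1/(H_{\max}+1)}$.

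\section{Conclusion}

This paper determined the optimal dimension-free rate of deterministic, mode-aware optimization of quadratics over switched series networks that satisfy the regulator equation (Theorem~\ref{thm:main}). The curvature bounds enter only through a balance between the exterior powers of the network dynamics and the Krylov numbers of its round-trip map. Nonlinear control and unlimited memory do not improve the rate. Knowledge of future modes can help only with the state-feedback term.

The global rate on $\sml$ remains open for networks with dynamics other than delays and drops. Other open problems are networks with paths that bypass the oracle or the controller, controllers that do not observe the mode, and the trade-off between rate and noise amplification near the optimum.

\begin{thebibliography}{99}
\small

\bibitem{abdelsamed} A.~Abdelsamed, D.~Gramlich, C.~Ebenbauer, and C.~W. Scherer, \emph{Synthesis of the transient behaviour of optimization algorithms for strongly convex objective functions}, arXiv:2610.23206, 2026.

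\bibitem{lima} T.~Alves Lima, M.~Della Rossa, and A.~Girard, \emph{Feedback stabilization of switched systems under arbitrary switching: A convex characterization}, arXiv:2506.03759, 2025.

\bibitem{arjevani} Y.~Arjevani, O.~Shamir, and N.~Srebro, \emph{A tight convergence analysis for stochastic gradient descent with delayed updates}, in Algorithmic Learning Theory, 2020.

\bibitem{berger} G.~O. Berger and R.~M. Jungers, \emph{Worst-case topological entropy and minimal data rate for state observation of switched linear systems}, in Hybrid Systems: Computation and Control, 2020.

\bibitem{britz} T.~Britz and S.~Fomin, \emph{Finite posets and Ferrers shapes}, Adv. Math., 158 (2001), pp.~86--127.

\bibitem{cover} T.~M. Cover, \emph{Broadcast channels}, IEEE Trans. Inform. Theory, 18 (1972), pp.~2--14.

\bibitem{drori} Y.~Drori and A.~Taylor, \emph{On the oracle complexity of smooth strongly convex minimization}, J. Complexity, 68 (2022), 101590.

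\bibitem{dream} M.~G\"urb\"uzbalaban, M.~H. Rafi, N.~S. Aybat, and W.~U. Bajwa, \emph{DREAM: Delay-resistant acceleration with momentum}, arXiv:2610.37444, 2026.

\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, \emph{A random linear network coding approach to multicast}, IEEE Trans. Inform. Theory, 52 (2006), pp.~4413--4430.

\bibitem{holicki} T.~Holicki and C.~W. Scherer, \emph{Algorithm design and extremum control: Convex synthesis due to plant multiplier commutation}, in Proc. IEEE Conf. Decis. Control, 2021, pp.~3249--3256.

\bibitem{kpt} P.~P. Khargonekar, K.~Poolla, and A.~Tannenbaum, \emph{Robust control of linear time-invariant plants using periodic compensation}, IEEE Trans. Automat. Control, 30 (1985), pp.~1088--1096.

\bibitem{lee} J.-W. Lee and G.~E. Dullerud, \emph{Uniform stabilization of discrete-time switched and Markovian jump linear systems}, Automatica, 42 (2006), pp.~205--218.

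\bibitem{lessard} L.~Lessard, B.~Recht, and A.~Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim., 26 (2016), pp.~57--95.

\bibitem{moa} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

\bibitem{source} J.~Miller, C.~Scherer, F.~Jakob, and A.~Iannelli, \emph{Analysis and synthesis of switched optimization algorithms}, arXiv:2510.21490, 2025.

\bibitem{structure} J.~Miller, C.~Scherer, F.~Jakob, and A.~Iannelli, \emph{Structure, analysis, and synthesis of first-order algorithms}, arXiv:2603.24795, 2026.

\bibitem{nair} G.~N. Nair and R.~J. Evans, \emph{Stabilizability of stochastic linear systems with finite feedback data rates}, SIAM J. Control Optim., 43 (2004), pp.~413--436.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

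\bibitem{philippe} M.~Philippe, R.~Essick, G.~E. Dullerud, and R.~M. Jungers, \emph{Stability of discrete-time switching systems with constrained switching sequences}, Automatica, 72 (2016), pp.~242--250.

\bibitem{scherer} C.~Scherer and C.~Ebenbauer, \emph{Convex synthesis of accelerated gradient algorithms}, SIAM J. Control Optim., 59 (2021), pp.~4615--4645.

\bibitem{tannenbaum} A.~Tannenbaum, \emph{Feedback stabilization of linear dynamical plants with uncertainty in the gain factor}, Internat. J. Control, 32 (1980), pp.~1--16.

\bibitem{tassiulas} L.~Tassiulas and A.~Ephremides, \emph{Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks}, IEEE Trans. Automat. Control, 37 (1992), pp.~1936--1948.

\bibitem{ugrinovskii} V.~Ugrinovskii, I.~R. Petersen, and I.~Shames, \emph{A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions}, Automatica, 155 (2023), 111129.

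\bibitem{vanscoy} B.~Van Scoy and G.~Bianchin, \emph{Temporal variabilities limit convergence rates in gradient-based online optimization}, arXiv:2510.12512, 2025.

\bibitem{tmm} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch, \emph{The fastest known globally convergent first-order method for minimizing strongly convex functions}, IEEE Control Syst. Lett., 2 (2018), pp.~49--54.

\bibitem{woodworth} B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro, \emph{Graph oracle models, lower bounds, and gaps for parallel stochastic optimization}, in Advances in Neural Information Processing Systems, 2018.

\bibitem{wps} A.~X. Wu, I.~R. Petersen, and I.~Shames, \emph{A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking}, arXiv:2508.21335, 2025.

\bibitem{wu} W.~Wu, J.~Chen, M.~R. Jovanovi\'c, and T.~T. Georgiou, \emph{Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm}, arXiv:2409.19882, 2024.

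\end{thebibliography}

\end{document}
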